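# Uncomputably Slow Forgetting and the Limits of Truncation in Partially Observable Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sang and Maheshwari approximate an infinite-horizon Partially Observable Markov Game (POMG) by a game on finite windows of information. Their error bound is a sum of forgetting rates, assumed only to tend to zero, multiplied by $(1-\delta)^{-2}$, where $\delta$ is the discount factor. We construct one finite game with rational data that satisfies all of their assumptions, and in which the window needed to bring the forgetting rate below $\varepsilon$ outgrows every computable function of $1/\varepsilon$. So does the memory of any finite-state profile that is an $\varepsilon$-equilibrium after every reachable common history. If forgetting is required from all priors, the growth can still exceed any one prescribed computable function. Deciding whether a finite game satisfies the assumptions is $\Pi^0_3$-complete. For the Nash gap measured only at time zero, a separate zero-sum game shows that the exponent of $(1-\delta)^{-2}$ cannot be improved by any choice of window strategies.

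## I. Introduction

In a POMG, the information held by the players grows without bound, while an implementable strategy has finite memory. The common-information approach [2] replaces histories by beliefs and seeks strategies that are in equilibrium after every common history. The resulting state space is still infinite.

Sang and Maheshwari [1] obtain a finite game by keeping only the last $\ell$ increments of information. They assume that beliefs are determined by this window, uniformly over reachable histories, up to an error $f(\ell)\to0$. They then bound the equilibrium error in terms of $f$ and two similar rates. To use this result, one must check the assumption and choose $\ell$. In their example $f$ is geometric, and since a finite filter is a normalized matrix product, one might expect every finite game to have a geometric or polynomial rate. This raises the following question:

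> If a finite POMG satisfies the forgetting conditions, how large must its finite-state approximations be?

We show that there is no computable bound when equilibrium is required after every reachable common history. In one fixed game, the truncation length required by the bound of [1] outgrows every computable function of the accuracy. So does the number of states of any randomized, time-varying controller of that accuracy (Theorem 1). Requiring forgetting from all priors restores computability for each game, but gives no better bound (Theorem 2). The conditions themselves are undecidable, and we determine their exact degree (Theorem 3).

The theorem of [1] is stated for the gap at time zero, although its proof works history by history. For the time-zero gap, the issue is the dependence on the discount factor, and we show that the exponent in [1] is optimal (Theorem 4).

The main construction has two steps. First, we let the signals spell out a computation, with its $j$th configuration written at scale $2^j$, and let the hidden state penalize errors larger than about $j$. Every lightly penalized word is then eventually a true computation (Lemma 1), and true computations are lightly penalized however long they are (Lemma 2). Second, we add a state that holds almost all posterior mass until a final signal rules it out. This makes the whole filter forget (Lemma 3).

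### A. Related Works

Finite-window approximation under filter stability was developed for one agent in [3] and for games in [1], [6]. Mixing and observability conditions give geometric rates, either in expectation or along every path [4], [5]. An example in [7] shows that the forgetting time need not be polylogarithmic in the model size under a weaker observability condition. Our lower bound instead concerns the dependence on accuracy in a fixed model.

The closest work is by Chatterjee, Lurie and Saona [8]. They show that a qualitative suffix condition on beliefs yields finite-state monitors, that some hidden Markov chains have no such monitors, and that two stronger conditions are decidable in PSPACE. In our game, finite approximations exist at every accuracy, but their size has no computable bound. We know of no earlier finite model with this property. A weakly ergodic game without a uniform value is given in [9]. Theorem 4 is a quantitative statement in the same spirit.

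Undecidability is known for POMDP planning [10], for boundedness of matrix products [11], and for boundedness of ratios of weighted automata [12]. Checking a counter machine through path weights is also classical [13], [14], and we use that idea. Forgetting requires more, because a ratio must tend to zero along *all* long words, including those with a single false step. The scaled encoding provides this. We also use a restarting machine in the style of [15], Rabin's packing argument [16], and the busy beaver argument [18].

## II. Preliminaries

### A. Partially Observable Markov Games and Truncation

We use the model of [1]. States, actions and observations are finite, rewards satisfy $|r_i|\le\bar r$, and player $i$ maximizes $V_i=\mathbb E\sum_{t\ge0}\delta^tr_i(s_t,a_t)$. Player $i$ knows a common history $c_t=(c_0,c_1^+,\dots,c_t^+)$ and a private history. The *window* of a history is its last $\ell$ increments, or the whole history if $t<\ell$. An *$\ell$-window strategy* depends only on the player's windows.

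Assumptions 1–5 of [1] are as follows. Distances are in total variation, and $f,g,f_i$ are nonincreasing and tend to zero.

1. Histories grow by finite-valued increments drawn from time-homogeneous kernels.
2. The law of the state and private histories given $c_t$ does not depend on the strategies.
3. At every reachable $c_t$, the posterior on the state and private windows is within $f(\ell)$ of the one obtained by filtering the common window from a fixed prior $\bar\mu$. For $t<\ell$ the exact posterior is used.
4. Truncating private histories changes the kernel of the common increment by at most $g(\ell)$.
5. Player $i$'s posterior on the state and the others' private windows is within $f_i(\ell)$ of its truncated counterpart.

We call $f$ *admissible* if Assumption 3 holds with $f$ for some $\bar\mu$. By [1, Theorem 1], a Markov equilibrium of the truncated game is an $\epsilon(\ell)$-Nash equilibrium, where

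$$
\epsilon(\ell)=\frac{2\bar r}{(1-\delta)^2}\Big(\max_if_i(\ell)+4f(\ell)+4\delta g(\ell)\Big).\tag{1}
$$

### B. Equilibrium Gaps and Finite-State Strategies

**Definition 1.** The *Nash gap* of a profile $\pi$ is $\max_i\sup_{\pi_i'}[V_i(\pi_i',\pi_{-i})-V_i(\pi)]$. Its *perfect gap* is the supremum, over reachable common histories $c$, of the same quantity for the continuation values given $c$.

The estimates in the proofs of [1, Lemmas 3 and 4] are conditional on the common history. Hence (1) also bounds the perfect gap when the truncated profile is an equilibrium from every window. Our proofs do not use this fact. For the Nash gap at a fixed $\delta$, slow forgetting is harmless: an equilibrium of the $\ell$-stage game fits in the window and has gap at most $2\bar r\delta^\ell/(1-\delta)$.

**Definition 2.** An *$N$-state strategy* keeps a memory in $\{1,\dots,N\}$. It draws its action from a law depending on the memory. It draws the next memory from a law depending on the memory, its action and the new increments. Both laws may depend on time.

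### C. Public Games and Their Forgetting Rates

In a *public game*, each transition produces a signal $y\in\mathcal Y$, the common increment is this signal, and there is no private information. Storing the last signal in the state puts such a game in the format of [1], without changing the distance between beliefs that share a window. Assumptions 1 and 4 hold with $g=0$, and Assumption 5 reduces to Assumption 3. An $\ell$-window strategy needs at most $(|\mathcal Y|+1)^\ell$ states.

A public game is *uncontrolled* if actions affect only rewards and $c_0$ is constant. Its dynamics consist of an initial law $\rho_0$ and matrices $M_y$, where $M_y(s,s')$ is the probability of moving from $s$ to $s'$ with signal $y$. In such a game we identify an $N$-state strategy with the action law that it induces at each history.

For a word $w$, let $M_w$ be the corresponding product, and put $\mathcal F(\mu,w)=\mu M_w/\|\mu M_w\|_1$ whenever $\mu M_w\ne0$. The belief at history $c$ is $\beta(c)=\mathcal F(\rho_0,c)$. Define

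$$
D(\ell)=\sup_{c,c',\,|w|=\ell}\|\beta(cw)-\beta(c'w)\|_{\rm TV},\qquad
D^*(\ell)=\sup_{\mu,\nu,\,|w|=\ell}\|\mathcal F(\mu,w)-\mathcal F(\nu,w)\|_{\rm TV},
$$

where the suprema range over the cases in which both beliefs are defined. Both functions are nonincreasing, and $D\le D^*$.

**Proposition 1.** *In an uncontrolled public game, every admissible $f$ satisfies $f\ge D/2$. Conversely, if $D(\ell)\to0$, then Assumptions 1–5 hold with $f=f_i=D$ and $g=0$, and some $\ell$-window profile has perfect gap at most $4\bar rD(\ell)/(1-\delta)$.*

## III. Limits of Approximation by Truncated Games

### A. Checking a Computation with Weights

A *counter machine* $P$ has finitely many labels and $d$ counters with values in $\mathbb N=\{0,1,\dots\}$. Each label other than the halting label carries one instruction. It either increments a counter and jumps, or branches on whether a counter is zero, decrementing it if not.

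Each branch of an instruction is a *move* $e$. A move has an origin label, a target label, a displacement $\Delta_e\in\mathbb Z^d$ with $\|\Delta_e\|_1\le1$, and a set $Z_e$ of counters that must be zero. It is enabled at the configuration $(q,z)$ if $q$ is its origin, $z_i=0$ for $i\in Z_e$, and $z+\Delta_e\ge0$. Every configuration thus has a unique *run*, and "every run" below includes all starting configurations. Some moves are designated as *marked*.

We use the standard fact that every partial computable function is computed by a counter machine, obtainable effectively from a program [17]. The input is in the first counter, the other counters start at zero, and the output is left in the second. A halting computation therefore has at least as many moves as its output.

Let the alphabet $\Lambda$ consist of the moves, the *tallies* $\mathtt u,\mathtt x_1,\dots,\mathtt x_d$, and the *header letters* $+,-,\circ$. A *row* is a move followed by a string of tallies. Its tally counts form a vector $n=(u,x)\in\mathbb N^{1+d}$, with sum $|n|$.

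A *test* is a triple $\tau=(b,L',L)$, where $b>0$ and $L',L$ assign an integer to each tally and header letter. It defines a linear form $L'(n')+L(n)$ in the counts of two rows. Each move $e$ has the following $2d+4$ tests, which assign $0$ to header letters:

$$
\begin{aligned}
b=\tfrac12:&\quad \pm(u'-2u),\qquad \pm(x_i'-2x_i-2\Delta_{e,i}u)\ \ (1\le i\le d),\qquad \textstyle\sum_{i\in Z_e}x_i;\\
b=4:&\quad -u.
\end{aligned}
$$

There is also one *length test* $\tau_{\rm len}$, with $b=1$, $L'\equiv2$ and $L\equiv-9$.

We now define a weighted automaton. Its states are the *carriers* $s^\sigma$ and $(\sigma,e)$, for $\sigma\in\{0,1\}$ and moves $e$, and the *checkers* $(\tau,1),(\tau,2),(\tau,3)$, for tests $\tau$. Its edges are listed below and have weight $1$ unless stated otherwise.

1. Each $s^\sigma$ loops on header letters. At $s^1$, the loop on $+$ has weight $2$ and the loop on $-$ has weight $1/2$.
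2. On a marked move $e$, $s^\sigma$ goes to $(\sigma,e)$. The state $(\sigma,e)$ loops on tallies, and goes to $(\sigma,e')$ on any move $e'$ whose target is the origin of $e$.
3. On a move $e$, every carrier goes to $(\tau,1)$ for each test $\tau$ of $e$. On every letter, every carrier goes to $(\tau_{\rm len},1)$.
4. On a tally or header letter $y$, the states $(\tau,1),(\tau,2),(\tau,3)$ loop with weights $2^{L'(y)},2^{L(y)},1$. On a move, $(\tau,r)$ goes to $(\tau,\min\{r+1,3\})$ with weight $b$.

The weight of a path is the product of its edge weights. For a carrier $s$ and a word $w\in\Lambda^*$, let $A_s(w)$ be the total weight of paths from $s$ that read $w$ and end at a carrier. There is at most one such path. Let $B_s(w)$ be the total weight of those ending at a checker.

If $A_s(w)>0$, then

$$
w=v\,R_TR_{T-1}\cdots R_1,\qquad T\ge0,\tag{2}
$$

where $v$ contains no move and $R_j$ is a row with move $e_j$ and counts $n_j=(u_j,x_j)$. The target of $e_j$ is the origin of $e_{j+1}$, so the computation is written backwards. Put $n_0=0$. For $0\le j<T$, the path that enters a test $(b,L',L)$ on the letter $e_{j+1}$ has weight

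$$
A_s(w)\;b^{\,j}\;2^{L'(n_{j+1})+L(n_j)}.\tag{3}
$$

### B. Constructing the Game

The uncontrolled public game $\mathcal G(P)$ has signal set $\Lambda\cup\{\#,!\}$. Its states are the automaton states, a state $\bot$, and three states $\omega_0,\omega_1,\omega_*$. The law $\rho_0$ is uniform on $\{s^0,s^1\}$.

Let $W_y$ be the automaton's weight matrix for $y\in\Lambda$. Choose an integer $W$ bounding all row sums of these matrices, and put $\kappa=1/(6W|\Lambda|+2)$. For automaton states $s,s'$ and $y\in\Lambda$, set

$$
M_y(s,s')=\kappa W_y(s,s'),\qquad M_y(s,\bot)=M_y(\bot,\bot)=2\kappa W.
$$

Set $M_\#(s,\omega_\sigma)=\kappa$ if $s$ is a carrier with index $\sigma$, and $M_\#(s,\omega_*)=\kappa$ if $s$ is a checker. All other entries of these matrices are zero. They use probability at most $1/2$ from each state. With the remaining probability, the signal is $!$ and the next state is drawn from $\rho_0$.

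Player 1 has actions $0$ and $1$. Its only nonzero rewards are $r_1(\omega_1,1)=1$ and $r_1(\omega_0,1)=-3/4$. Player 2 has one action and $r_2=-r_1$, so the obstruction needs only one active player.

**Remark 1.** A public reset occurs with probability at least $1/2$ at every stage. A window therefore determines the belief exactly with probability at least $1-2^{-\ell}$. The histories behind our lower bounds are rare, and fast forgetting in expectation gives no control of the uniform rate $f$.

### C. Lower Bounds on the Truncation Length

**Theorem 1 (Uncomputably slow forgetting).** *There is a finite uncontrolled public game with rational data and $\bar r=1$ that satisfies Assumptions 1–5 and has the following property. For every computable $\Phi:\mathbb N\to\mathbb N$ and all sufficiently large $k$:*

*(a) every admissible $f$ has $f(\Phi(k))>1/k$;*

*(b) for every $\delta\in[0,1)$, every profile in which player 1 uses at most $\Phi(k)$ states has perfect gap greater than $1/k$.*

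**Corollary 1.** *In this game, window profiles attain arbitrarily small perfect gap. However, no algorithm takes $k$ and returns a truncation length, or a number of memory states, that suffices for perfect gap $1/k$.*

One might try to avoid this by requiring forgetting from every prior. The next result shows exactly what is gained.

**Theorem 2 (Forgetting from all priors).** *For every computable $\Phi$, there is a finite uncontrolled public game with rational data, $\bar r=1$ and $D^*(\ell)\to0$ in which (a) and (b) hold for this $\Phi$ and all large $k$. Conversely, every finite uncontrolled public game with rational data and $D^*(\ell)\to0$ has a computable $\Phi$ with $D^*(\Phi(k))\le1/k$ for all $k\ge1$.*

**Theorem 3 (Checking the assumptions).** *For finite uncontrolled public games with rational data, deciding whether Assumptions 1–5 hold for some prior and rates is $\Pi^0_3$-complete. Deciding whether $D^*(\ell)\to0$ is $\Pi^0_2$-complete.*

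Here $\Pi^0_2$ and $\Pi^0_3$ consist of the properties defined by the prefixes $\forall\exists$ and $\forall\exists\forall$ over a decidable predicate.

These theorems rest on three lemmas. The first says that the checkers outweigh the carriers on all long words.

**Lemma 1.** *Suppose that every run of $P$ has finitely many marked moves. For each $K$ and $s\in\{s^0,s^1\}$, only finitely many words $w$ satisfy $A_s(w)>0$ and $B_s(w)\le KA_s(w)$. If every run of $P$ halts, the same holds for every carrier $s$.*

The second bounds the checkers on a true run, independently of its length. Put

$$
K_m=(10d+536)\,16^m,\qquad \varepsilon_m=\frac1{64K_m}.
$$

For a string $v$ of header letters, let ${\rm bal}(v)$ be the number of letters $+$ minus the number of letters $-$.

**Lemma 2.** *Suppose that a run starts with counter sum at most $m$ and that its $T$th move is marked. Then there is a word $w$ of $T$ rows such that, for every header string $v$ with $|v|\le2^T$,*

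$$
A_{s^0}(vw)=1,\qquad A_{s^1}(vw)=2^{{\rm bal}(v)},\qquad B_{s^\sigma}(vw)\le K_mA_{s^\sigma}(vw)\quad(\sigma=0,1).
$$

The third transfers these facts to the game.

**Lemma 3.** *The game $\mathcal G(P)$ has the following properties.*

*(i) Under the hypothesis of Lemma 2, $D(T)\ge4\varepsilon_m$. If also $T\ge2N+1$, every profile in which player 1 uses $N$ states has perfect gap at least $\varepsilon_m$.*

*(ii) $D(\ell)\to0$ if and only if every run of $P$ has finitely many marked moves.*

*(iii) If every run of $P$ halts, then $D^*(\ell)\to0$.*

### D. Dependence on the Discount Factor

We finally turn to the Nash gap at time zero.

**Example 1.** Fix $\alpha\in(0,1)$ and consider a zero-sum public game with states $0,1,\varnothing,\dagger$. Player 1 guesses a bit, and player 2 chooses *wait* or *test*. Only signals are recorded. Player 1 receives $-1$ in state $\dagger$ and $0$ elsewhere. The initial state is a uniform bit and is announced. The state $\dagger$ is absorbing and is always announced. From the other states:

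- After *wait*, the signal is blank. A bit is kept with probability $\alpha$ and otherwise becomes $\varnothing$, while $\varnothing$ is kept.
- After *test*, the next state is $\dagger$ if the current state is a bit different from the guess. Otherwise it is a fresh uniform bit, which is announced.

**Theorem 4 (Discount exponent).** *Example 1 satisfies Assumptions 1–5 with $f(\ell)=f_i(\ell)=\alpha^\ell$ and $g=0$. For all $\ell\ge1$ and $\delta\in[0,1)$, every profile in which player 1 uses an $\ell$-window strategy has Nash gap at least*

$$
\frac{\delta^{\ell+1}}8\min\Big\{\frac1{1-\delta},\ \frac{f(\ell)}{(\ell+1)(1-\delta)^2}\Big\}.
$$

*Consequently, for $\gamma<2$, no choice of window profiles has Nash gap at most $Cf(\ell)(1-\delta)^{-\gamma}$ for all $\ell$ and $\delta$, even with $C$ depending on the game.*

## IV. Conclusion

The forgetting conditions of [1] guarantee finite-state approximations, but they are undecidable and place no computable bound on the memory needed for a small perfect gap. An effective guarantee of this kind must therefore assume more than these conditions. For the time-zero Nash gap, the discount exponent in (1) is optimal.

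The game $\mathcal G(P)$ uses a signal that some states cannot emit. Some zero entries are necessary, since strictly positive matrices $M_y$ forget geometrically by Birkhoff's contraction (see [4], [8]). We leave open whether Theorem 1 holds when every state emits every signal with positive probability.

## References

[1] L. Sang and C. Maheshwari, "Nash approximation gap in truncated infinite-horizon partially observable Markov games," arXiv:2604.05131, 2026.

[2] A. Nayyar, A. Gupta, C. Langbort, and T. Başar, "Common information based Markov perfect equilibria for stochastic games with asymmetric information: Finite games," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[3] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *JMLR*, vol. 23, 2022.

[4] Y. E. Demirci, A. D. Kara, and S. Yüksel, "Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning," arXiv:2409.04351, 2024.

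[5] N. Golowich, A. Moitra, and D. Rohatgi, "Planning in observable POMDPs in quasipolynomial time," arXiv:2201.04735, 2022.

[6] P. Jordan and M. Kamgarpour, "Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics," arXiv:2605.06377, 2026.

[7] O. Dobson, V. Jog, and C. H. M. Shiu, "Quasipolynomial-time planning for decodable POMDPs," arXiv:2611.09778, 2026.

[8] K. Chatterjee, D. Lurie, and R. Saona, "Monitorability in multiplayer partially observable stochastic games," arXiv:2612.28241, 2026.

[9] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto, "Approximating the uniform value in hidden stochastic games with Doeblin condition," arXiv:2602.06480, 2026.

[10] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, vol. 147, 2003.

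[11] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems & Control Letters*, vol. 41, 2000.

[12] D. Chistikov, S. Kiefer, A. S. Murawski, and D. Purser, "The big-O problem for labelled Markov chains and weighted automata," *CONCUR*, 2020.

[13] A. Condon and R. J. Lipton, "On the complexity of space bounded interactive proofs," *FOCS*, 1989.

[14] S. Almagor, U. Boker, and O. Kupferman, "What's decidable about weighted automata?" *ATVA*, 2011.

[15] S. A. Kurtz and J. Simon, "The undecidability of the generalized Collatz problem," *TAMC*, 2007.

[16] M. O. Rabin, "Probabilistic automata," *Information and Control*, vol. 6, 1963.

[17] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[18] T. Radó, "On non-computable functions," *Bell System Technical Journal*, vol. 41, 1962.

## V. Proofs

#### a) Proof of Proposition 1

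Two histories with the same window have the same truncated belief, so $D\le2f$.

Conversely, Assumption 2 holds because actions do not affect the dynamics. Take $\bar\mu=\sum_{t\ge0}2^{-t-1}{\rm Law}(s_t)$. This is a mixture of all reachable beliefs, with positive weights. For every reachable window $w$ of length $\ell$, the belief $\mathcal F(\bar\mu,w)$ is therefore defined and is a mixture of the beliefs $\beta(c'w)$. It is within $D(\ell)$ of each of them, which gives Assumptions 3 and 5.

At each window, play an equilibrium of the one-shot game with the truncated belief. Replacing that belief by the true one changes each expected reward by at most $2\bar rD(\ell)$. A deviation thus gains at most $4\bar rD(\ell)$ per stage. ∎

#### b) Proof of Theorem 1

We may assume that $\Phi$ is nondecreasing. Put $\psi(m)=2\Phi(17^m)+1$ and consider the following property of a machine $P$:

> $(*)$ For all large $m$, some run starting with counter sum at most $m$ makes a marked move at a step $T\ge\psi(m)$.

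This property implies (a) and (b) for $\mathcal G(P)$. Indeed, for large $k$, let $m$ be the largest integer with $\varepsilon_m>1/k$. Then $m$ is large and $k\le64K_{m+1}\le17^m$. Hence $(*)$ gives $T\ge2\Phi(k)+1$, and Lemma 3(i) yields (b). Together with Proposition 1, it also yields
$$f(\Phi(k))\ge f(T)\ge D(T)/2\ge2\varepsilon_m>1/k.$$

It remains to find one machine satisfying $(*)$ for every $\Phi$. Let $U_0,U_1,\dots$ be a standard enumeration of the partial computable functions. On input $n\ge1$, let $P$ compute $U_\iota(n)$, where $2^\iota$ is the largest power of two dividing $n$. Mark the moves that enter the halting label. Every run has at most one marked move, so Assumptions 1–5 hold by Lemma 3(ii) and Proposition 1.

Given $\Phi$, choose $\iota$ with $U_\iota(n)=\psi(2n)$ for all $n$. For large $m$, the interval $[m/2,m]$ contains an odd multiple $n$ of $2^\iota$. On this input, $P$ halts after at least $\psi(2n)\ge\psi(m)$ moves. This proves $(*)$. ∎

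#### c) Proof of Theorem 2

We first make a machine insensitive to its starting configuration. Given $P$, let $P^\circ$ have four more counters, called *input*, *budget*, *timer* and *scratch*. It repeats the following round.

1. Empty the counters of $P$, the timer and the scratch counter.
2. Increment the budget. Copy the input into the first counter of $P$ and the budget into the timer, using the scratch counter to restore the originals.
3. Simulate $P$ from its initial label, testing and decrementing the timer before each simulated move. If $P$ halts, halt. If the timer is found empty, start a new round.

Each loop in steps 1 and 2 lowers a counter that it does not raise, and step 3 is bounded by the timer. From any configuration, $P^\circ$ therefore halts or reaches the start of a round. From then on it simulates $P$ on one fixed input, with budgets running through consecutive integers. Every input $n$ arises in this way from a configuration with counter sum $n$. In particular, every run of $P^\circ$ halts if and only if $P$ halts on every input.

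Let $P$ compute the function $\psi$ above, and mark the moves of $P^\circ$ that enter its halting label. Lemma 3(iii) gives $D^*(\ell)\to0$ in $\mathcal G(P^\circ)$. The run on input $m$ has at least $\psi(m)$ moves, so $(*)$ holds. This gives (a) and (b).

For the converse, $\mathcal F(\mu,w)$ is a mixture of the posteriors obtained from point masses. Thus $D^*(\ell)$ is the maximum of finitely many computable rationals. Let $\Phi(k)$ be the first $\ell$ with $D^*(\ell)\le1/k$. ∎

#### d) Proof of Theorem 3

By Proposition 1, the assumptions hold exactly when $D(\ell)\to0$. Since $D$ is nonincreasing, this means that for every $k$ there is an $\ell$ such that all reachable histories sharing their last $\ell$ signals have beliefs within $1/k$. This is a $\Pi^0_3$ condition. Likewise, $D^*(\ell)\to0$ means $\forall k\,\exists\ell:D^*(\ell)\le1/k$, which is $\Pi^0_2$.

For $\Pi^0_3$-hardness, consider a statement $\forall n\,\exists j\,\forall k\;Q(n,j,k)$, with $Q$ decidable uniformly in the instance. On input $n$, let $P$ treat $j=0,1,\dots$ in turn. It searches for a $k$ that falsifies $Q(n,j,k)$, and upon finding one makes a single marked move and proceeds to $j+1$. This computation never halts. It has finitely many marked moves exactly when $\exists j\,\forall k\;Q(n,j,k)$.

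Let $P^\circ$ remember in its label whether the last simulated move was marked. Mark the move that ends a round exactly when this is so, and mark nothing else. A complete round with budget $b$ then contains a mark exactly when the $b$th move of $P$ on the current input is marked. Hence every run of $P^\circ$ has finitely many marks if and only if the statement is true. The game $\mathcal G(P^\circ)$ is computable from the instance, so Lemma 3(ii) completes the reduction.

For $\Pi^0_2$-hardness, we reduce from the $\Pi^0_2$-complete problem of whether $P$ halts on every input. Mark all moves of $P^\circ$. If $P$ always halts, then $D^*(\ell)\to0$ by Lemma 3(iii). Otherwise $D$ does not tend to zero by Lemma 3(ii), and neither does $D^*\ge D$. ∎

#### e) Proof of Theorem 4

After an announced bit and $j$ blanks, the belief puts mass $\alpha^j$ on that bit and the rest on $\varnothing$, under any strategies. This gives Assumption 2. Take $\bar\mu$ uniform. A window containing an announcement determines the belief. After $\ell$ blanks, both the true and the truncated belief put mass at least $1-\alpha^\ell$ on $\varnothing$. This gives Assumptions 3 and 5.

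Write $H=1/(1-\delta)$, $p=\alpha^\ell/2$ and $z=\delta^{\ell+1}$. Let player 2 deviate by testing exactly when the last $\ell$ increments are blank. At a test, the guess is independent of the last announced bit. Each test therefore leads to $\dagger$ with probability $p$, and the $j$th test takes effect at time $j(\ell+1)$. Player 2 obtains

$$
X=H\sum_{j\ge1}p(1-p)^{j-1}z^j=\frac{Hpz}{1-z+pz}\ge\frac{Hpz}{(\ell+1)/H+p}\ge\frac z4\min\Big\{H,\frac{H^2\alpha^\ell}{\ell+1}\Big\}.
$$

Player 1 can obtain $0$ against any opponent by always guessing the last announced bit. Since the game is zero-sum, the gains from these two deviations sum to $X$. One of them is at least $X/2$, as claimed.

Finally, take $1-\delta=\alpha^\ell/(\ell+1)$. Then $z\ge1-\alpha$, so the gap is at least $(1-\alpha)H/8$. On the other hand, $f(\ell)H^\gamma=(\ell+1)H^{\gamma-1}=o(H)$ as $\ell\to\infty$ when $\gamma<2$. ∎

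#### f) Proof of Lemma 1

We may take $K=2^k$ with $k\in\mathbb N$. Let $w$ satisfy $A_s(w)>0$ and $B_s(w)\le2^kA_s(w)$, and write it as in (2). Each weight (3) is at most $B_s(w)$. Hence, for $0\le j<T$,

$$
|u_{j+1}-2u_j|\le j+k,\qquad \|x_{j+1}-2x_j-2u_j\Delta_{e_{j+1}}\|_\infty\le j+k,\tag{4}
$$

$$
x_{j,i}\le j+k\quad(i\in Z_{e_{j+1}}),\qquad u_j\ge2j-k.\tag{5}
$$

By (4) and $n_0=0$, each $|n_j|$ is bounded in terms of $j$ and $k$. If $v$ is nonempty, the path entering the length test on its first letter gives

$$
4^{|v|-1}2^{-9|n_T|}\le B_s(w)\le2^kA_s(w)\le2^{k+|v|}.
$$

Thus $|v|\le k+2+9|n_T|$. It therefore suffices to bound $T$ in terms of $k$.

Assume $T>2k+2$ and put $\theta=u_T2^{-T}$. Summing the first inequality in (4) gives

$$
|u_j2^{-j}-\theta|\le\sum_{i\ge j}(i+k)2^{-i-1}=(j+k+1)2^{-j},\qquad j\le T.\tag{6}
$$

At $j=2k+2$, inequalities (5) and (6) yield $\theta\ge(j-2k-1)2^{-j}=2^{-2k-2}$.

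Define the rescaled counters $\xi_j=x_j/(\theta2^j)\ge0$. For $j<T$,

$$
\xi_{j+1}-\xi_j-\Delta_{e_{j+1}}=\frac{x_{j+1}-2x_j-2u_j\Delta_{e_{j+1}}}{\theta\,2^{j+1}}+\frac{u_j2^{-j}-\theta}{\theta}\,\Delta_{e_{j+1}}.
$$

With $\eta_j=2^{2k+3}(j+k+1)2^{-j}$, it follows from (4)–(6) that

$$
\|\xi_{j+1}-\xi_j-\Delta_{e_{j+1}}\|_\infty\le\eta_j,\qquad \xi_{j,i}\le\eta_j\quad(i\in Z_{e_{j+1}}).\tag{7}
$$

Choose $J\ge2k+2$, depending only on $k$, with $\sum_{j\ge J}\eta_j\le1/5$. Suppose $T>J$. Let $z_J$ be a nearest integer vector to $\xi_J$, and set $z_{j+1}=z_j+\Delta_{e_{j+1}}$ for $J\le j<T$. By (7),

$$
\|z_j-\xi_j\|_\infty\le\tfrac12+\tfrac15=\tfrac7{10},\qquad J\le j\le T.
$$

Since $\xi_j\ge0$ and $z_j$ is integral, we have $z_j\ge0$. For $J\le j<T$ and $i\in Z_{e_{j+1}}$, we have $z_{j,i}\le\frac7{10}+\frac15<1$, so $z_{j,i}=0$. Consecutive labels match by (2). Thus $e_{J+1},\dots,e_T$ are the first $T-J$ moves of the true run from $(q,z_J)$, where $q$ is the target of $e_J$.

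This configuration lies in a finite set depending only on $P$ and $k$, because $x_J$ is bounded and $\theta\ge2^{-2k-2}$. If $s\in\{s^0,s^1\}$, then $e_T$ is marked. Each of these finitely many runs has finitely many marked moves, so $T-J$ is bounded. If every run halts, $T-J$ is bounded whether or not $e_T$ is marked, which covers every carrier. ∎

#### g) Proof of Lemma 2

Let $e_1,\dots,e_T$ be the first $T$ moves of the run, and let $z_j$ be the counter vector after $e_j$. Let $R_j$ have move $e_j$ and counts $n_j=2^j(1,z_j)$, and put $w=R_T\cdots R_1$. The formulas for $A_{s^\sigma}(vw)$ follow from edges 1 and 2. Fix $\sigma$ and write $a=A_{s^\sigma}(vw)$. We sum the paths that enter a checker.

*Tests of moves.* For $j=0$, each of the $2d+4$ forms in (3) is at most $2(m+1)$. These paths contribute at most $(2d+4)4^{m+1}a$. For $j\ge1$, every form with $b=1/2$ vanishes. The contribution of all $j\ge1$ is therefore at most

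$$
a\sum_{j\ge1}\big[(2d+3)2^{-j}+2^{2j-2^j}\big]\le(2d+6)a.
$$

*Length test, entered in a row.* Paths entering on a letter of $R_{j+1}$ contribute

$$
a\sum_{r=0}^{|n_{j+1}|}4^r\,2^{-9|n_j|}\le2a\,4^{|n_{j+1}|}2^{-9|n_j|}.
$$

For $j=0$, this is at most $512\cdot16^ma$, since $|n_1|\le2(m+2)$. For $j\ge1$, we have $|n_{j+1}|\le4|n_j|$ and $|n_j|\ge2^j$. These terms sum to at most $2a\sum_{j\ge1}2^{-2^j}\le a$.

*Length test, entered in the header.* Since $|v|\le2^T\le|n_T|$, these paths contribute at most

$$
\sum_{i=1}^{|v|}2^{i-1}4^{|v|-i}2^{-9|v|}\le2^{-|v|}\le a.
$$

The total is at most $\big[(8d+16)+(2d+6)+512+1+1\big]16^ma=K_ma$. ∎

#### h) Proof of Lemma 3

The state $\bot$ cannot emit $\#$ and is left only at a reset. So if the signals since the last reset, or since the start, are $w\#$ with $w\in\Lambda^*$, the belief on $(\omega_0,\omega_1,\omega_*)$ is proportional to

$$
\big(A_{s^0}(w),\ A_{s^1}(w),\ B_{s^0}(w)+B_{s^1}(w)\big).\tag{8}
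$$

*(i)* Take $w$ from Lemma 2, and a header $v$ with $|v|\le2^T$ and ${\rm bal}(v)\le0$. The history $vw\#$ is reachable, and the corresponding entries of (8) have sum $S\le2(1+K_m)\le4K_m$. The expected reward of action $1$ there is

$$
\frac{2^{{\rm bal}(v)}-3/4}{S}\quad
\begin{cases}\ge4\varepsilon_m&\text{if }{\rm bal}(v)=0,\\ \le-4\varepsilon_m&\text{if }{\rm bal}(v)<0.\end{cases}\tag{9}
$$

Compare the empty header with the header consisting of one letter $-$. The two histories share their last $T$ signals, and the expected rewards differ by at least $8\varepsilon_m$. Since $|r_1|\le1$, we obtain $D(T)\ge4\varepsilon_m$.

Now fix an $N$-state strategy, with $T\ge2N+1$, and put $U=2^{T-1}\ge4^N$. For $0\le i\le U$, let $\nu_i$ be the law of the memory after the signals $(+)^i(\circ)^{U-i}$. If these laws were pairwise more than $1$ apart in $\ell^1$, the balls of radius $1/2$ around them would be disjoint subsets of the ball of radius $3/2$ in $\mathbb R^N$. Comparing volumes would give $U+1\le3^N$, which is false. Hence $\|\nu_i-\nu_j\|_{\rm TV}\le1/2$ for some $i<j$.

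Append $(-)^jw\#$ to both prefixes. The resulting headers have length $U+j\le2^T$ and balances $i-j<0$ and $0$. After time $U$ the two histories have the same signals at the same times. The final probabilities of action $1$ therefore differ by at most $1/2$. By (9), the optimal actions at these histories differ, so at one of them the strategy errs with probability at least $1/4$. Correcting this one action gains at least $\varepsilon_m$.

*(ii)* If one run has infinitely many marked moves, then (i) gives $D(T)\ge4\varepsilon_m$ for a fixed $m$ and infinitely many $T$. So $D$ does not tend to zero.

Conversely, suppose that every run has finitely many marked moves. The signal $\#$ is always followed by $!$, so every window of length $\ell$ with positive probability has one of three forms.

- *It contains $!$.* Then it determines the belief, from any prior.
- *It lies in $\Lambda^\ell$.* After one letter of $\Lambda$, the belief is supported on the automaton states and $\bot$, and the automaton states have mass at most $1/2$. If they have mass $p$, the next letter gives them unnormalized mass at most $\kappa Wp$ and gives $\bot$ mass $2\kappa W$. Their new mass is thus at most $p/2$. From any prior, the final belief puts mass at least $1-2^{-\ell}$ on $\bot$.
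- *It lies in $\Lambda^{\ell-1}\#$.* By (8), every reachable belief with this window puts mass at least $1-\zeta(\ell)$ on $\omega_*$, where

$$
\zeta(\ell)=\sup\Big\{\frac{A_s(w)}{A_s(w)+B_s(w)}:\ s\in\{s^0,s^1\},\ |w|\ge\ell-1,\ A_s(w)>0\Big\}.
$$

It follows that $D(\ell)\le\max\{2^{-\ell},\zeta(\ell)\}$, and $\zeta(\ell)\to0$ by Lemma 1.

*(iii)* The first two cases above hold for every prior. In the third, paths that start at a checker can end only at $\omega_*$, and states outside the automaton cannot emit the window. The mass outside $\omega_*$ is therefore at most the analogue of $\zeta(\ell)$ with $s$ ranging over all carriers. This tends to zero by the second part of Lemma 1. ∎

#### i) Proof of Corollary 1

The first claim follows from Proposition 1. An algorithm returning a sufficient number of states would contradict Theorem 1(b). An algorithm returning a sufficient length $\ell(k)$ would give the computable state bound $(|\mathcal Y|+1)^{\ell(k)}$, with the same contradiction. ∎
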